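# The minimax cost of learning a well-specified gate for multisource adaptation ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the statistical cost of learning the gate of a multisource ensemble. We assume that the $p$ sources share their conditional label distribution, that each comes with a given expert, and that the domain posterior lies in a known finite family of gates. Predictions may be randomized. The cost is the expected largest excess error on a source over that source's expert. For softmax gates with at most $e^d$ choices per logit, and with $m$ labeled and $n$ unlabeled points per source, the minimax cost is of order

$$\min\left\{1,\ \sqrt{\frac{\log p}{m}}+\frac{pd}{n\log\big(1+\sqrt{pm/n}\big)}\right\}$$

whenever $10\log p\,\log(pm)\le d\le m\le n$. For $n=m$ the gate term is $pd/(m\log p)$, where uniform convergence gives $\sqrt{pd/m}$. We also find the rate for unstructured finite families, and show that beating the square-root rate in general requires both source identities and task labels.

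## 1 Introduction

Predictors that are accurate on separate domains need not combine into one that is accurate on all of them. Multisource adaptation addresses this with input-dependent weights. When the source densities are known, a distribution-weighted combination does well on every mixture of the sources (Mansour et al., 2008; Hoffman et al., 2018). The densities can be replaced by a domain classifier (Cortes et al., 2021a,b).

The AdaME algorithm of Yak et al. (2022) learns a softmax gate with one logit per source. Its objective (their Eq. 5) mixes the task loss with distillation from a domain classifier. Their Theorem 1 charges every source the Rademacher complexity $\mathfrak R_m(\mathcal G)$ of the gate family, which is $O(\sqrt{\log|\mathcal G|/m})$. That bound holds uniformly over gates and gives distillation no credit. We ask how small the gate term can be made when $\mathcal G$ contains the true domain posterior.

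Later work treats the gate as a player in a game against the mixture (Dann et al., 2025; Cortes et al., 2026). The generalization bound of Cortes et al. (2026), for generative experts, is again linear in $\mathfrak R_m(\mathcal G)$. The closest fast rate we know comes from reinforcement learning. Tiapkin et al. (2024) regularize toward a cloned policy in tabular and linear models, and their error decays as the inverse square root of the product of two sample sizes. Cloning a stochastic policy without reward data gives a square-root rate in general (Foster et al., 2024). These two works concern a single environment, whereas our gate must serve $p$ sources at once.

We make three contributions, all under the assumptions of Section 2.1. (1) We prove matching bounds for softmax gates, in the range stated in the abstract. As unlabeled data are added, the dependence of the gate term on $p$ moves from $p/\log p$ to $\sqrt p$. (2) For arbitrary finite families with $\log|\mathcal G|\le m\le n$, we show that the optimal gate term is $\log|\mathcal G|/\sqrt{mn}$. (3) We show that a hard-label version of the AdaME objective has a fast rate on the uniform mixture, and that neither of its two terms suffices alone. Our lower bounds in (1) and (2) hold for every learner. The algorithms enumerate the gate family, and we make no claim of computational efficiency.

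## 2 Our approach

### 2.1 Learning scenario

Let $\mathcal X$ be a finite set of any size, and let $\mathcal D_1,\dots,\mathcal D_p$, $p\ge2$, be distributions on $\mathcal X\times\{-1,+1\}$. We write $\mathcal D_k(x)$ for the marginals, and $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ for $\lambda$ in the simplex $\Delta$.

A predictor $f\colon\mathcal X\to[-1,1]$ has loss $\ell(f(x),y)=(1-yf(x))/2$, with expectation $\mathcal L(\mathcal D,f)$. This is the error probability of the randomized classifier with mean $f(x)$. The learner is given predictors $h_1,\dots,h_p$, the experts. Define

$$R_k(f)=\mathcal L(\mathcal D_k,f)-\mathcal L(\mathcal D_k,h_k),\qquad R_\lambda=\sum_k\lambda_kR_k,\qquad R=\max_kR_k .$$

Thus $\mathcal L(\mathcal D_\lambda,f)\le\sum_k\lambda_k\mathcal L(\mathcal D_k,h_k)+R(f)$ for all $\lambda\in\Delta$.

A gate $g$ assigns a vector $g(\cdot,x)\in\Delta$ to each $x$ and defines the ensemble $f_g=\sum_kg(k,\cdot)h_k$. The sources are *admissible* for a gate family $\mathcal G$ if:

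- they share the conditional mean $\eta(x)=\mathbb E[y\mid x]$;
- the posterior $\mathsf Q(k|x)=\mathcal D_k(x)/\sum_j\mathcal D_j(x)$ agrees with a member of $\mathcal G$ wherever it is defined.

A *softmax family of size $d$* consists of the gates

$$g(k,x)=\frac{\exp g_k(x)}{\sum_j\exp g_j(x)},\qquad g_k\in\mathcal G_k,\quad|\mathcal G_k|\le e^d. \tag{1}$$

Logits may equal $-\infty$, provided that the member representing $\mathsf Q$ has a nonzero denominator wherever $\mathsf Q$ is defined. For example, each logit may be a network described by $d$ bits.

Each source supplies $m$ labeled and $n\ge m$ unlabeled independent points. The scenario of Yak et al. has labeled data only, and corresponds to $n=m$ after splitting the sample. The minimax cost is

$$V=\sup_{\mathcal X,\,h,\,\mathcal G}\ \inf_{\hat f}\ \sup_{\text{admissible sources}}\mathbb E\,R(\hat f).$$

The infimum is over all randomized learners, which may return any predictor. We write $V_{\rm soft}$ when $\mathcal G$ ranges over softmax families of size $d$, and $V_{\rm all}$ when it ranges over all families with $|\mathcal G|\le e^\kappa$. The symbols $\asymp,\lesssim,\gtrsim$ hide universal constants, and logarithms are natural.

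### 2.2 Learning guarantees

**Theorem 1.** *If $10\log p\,\log(pm)\le d\le m\le n$, then*

$$V_{\rm soft}\asymp\min\left\{1,\ \sqrt{\frac{\log p}{m}}+\frac{pd}{n\log\big(1+\sqrt{pm/n}\big)}\right\}. \tag{2}$$

**Theorem 2.** *If $\kappa\ge1$ and $1\le m\le n$, then*

$$V_{\rm all}\asymp\min\left\{1,\sqrt{\frac{\log p}{m}}\right\}+\min\left\{1,\sqrt{\frac\kappa n}\right\}\min\left\{1,\sqrt{\frac\kappa m}\right\}. \tag{3}$$

The proofs are in Appendices A and B. The upper bounds are attained by ensembles $f_g$ whose gate may lie outside $\mathcal G$. In the lower bounds all experts are constant functions and have equal losses on their own sources. These bounds therefore also hold for the weaker, classical goal of matching $\max_k\mathcal L(\mathcal D_k,h_k)$ on every mixture.

### 2.3 Ensemble learning

Both algorithms handle the worst source by playing exponential weights over the sources. This reduction is standard (Freund and Schapire, 1999), and Dann et al. (2025) study routing through such a game.

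Take $T$ labeled examples $(x_{t,k},y_{t,k})$ from each source. In round $t$, choose $f_t$ without looking at the examples of index $t$ or later. Set

$$\widehat R_{t,k}=\tfrac12y_{t,k}\big(h_k(x_{t,k})-f_t(x_{t,k})\big),\qquad\lambda_{t,k}\propto\exp\Big(\sqrt{2\log p/T}\,\sum_{t'<t}\widehat R_{t',k}\Big).$$

**Lemma 1.** *The average $\bar f$ of $f_1,\dots,f_T$ satisfies $\mathbb ER(\bar f)\le\frac1T\sum_t\mathbb ER_{\lambda_t}(f_t)+\sqrt{8\log p/T}$.*

### 2.4 Domain-weighted ensemble learning

We first explain why a fast rate is possible. Consider the AdaME gate objective with our loss and with the observed source identity in place of the teacher:

$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G}\sum_{k=1}^p\sum_{i=1}^m\Big[\gamma\,\ell(f_g(x_{i,k}),y_{i,k})-(1-\gamma)\log g(k,x_{i,k})\Big]. \tag{4}$$

Let $R_{\rm unif}=\frac1p\sum_kR_k$. The next statement uses only the labeled samples.

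**Proposition 1.** *(a) If $|\mathcal G|\le e^\kappa$, the sources are admissible and $0<\gamma<1$, then with probability at least $1-\delta$,*

$$R_{\rm unif}(f_{\hat g})\le\frac{2(\kappa+\log(1/\delta))}{\gamma(1-\gamma)\,pm}.$$

*(b) Let $p=2$, $h_1=1$, $h_2=-1$ and $10\log(2m)\le\kappa\le m$. For each kind of learner below, there is a family with $|\mathcal G|\le e^\kappa$ on which every such learner has $\mathbb ER_{\rm unif}\ge\frac1{16}\sqrt{\kappa/m}$ for some admissible sources:*

1. *learners that compute a real-valued score without task labels and return a nondecreasing function of it, even if that function is chosen with knowledge of the distributions;*
2. *learners that see the labeled examples in random order without source identities.*

The first kind includes $\gamma=0$ followed by any reweighting of the fitted domain classifier. The second includes $\gamma=1$.

To serve the worst source we must also handle very uneven mixtures. The basic step is to merge a group $A$ of heavily weighted sources with a group $B$ of lightly weighted ones. Group $B$ has more data per unit of weight, and we use task labels only from it.

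Let $\mu_A,\mu_B$ be finite measures on $\mathcal X$ and $\mu=\mu_A+\mu_B$. Suppose $\mu_B=q\mu$, where $q$ belongs to a known set $\mathcal Q$ of at most $e^\kappa$ functions $\mathcal X\to[0,1]$. Fix rates $n_A,m_B>0$ and put

$$n_B=\max\{n_A,m_B\},\quad\sigma=\sqrt{m_B/n_A},\quad c=\tfrac1{50},\quad\omega=10^{-3}\log(1+\sigma).$$

During the time interval $[0,1]$ we observe three independent Poisson streams:

- unlabeled points with intensity $n_A\mu_A$;
- unlabeled points with intensity $n_B\mu_B$;
- labeled points with intensity $m_B\mu_B$ and label mean $\eta$.

The streams are Poisson with respect to a filtration that may carry other information. The groups have predictable, time-varying predictors $f_s^A,f_s^B$. Let $Z_s(x,y)=y(f_s^A(x)-f_s^B(x))/2$, with conditional mean $\bar Z_s(x)$.

Each candidate $u\in\mathcal Q$ holds a wealth $W(u)$, initially $1$. At a point $x$ and a price $\pi\in[0,1]$, its *stake* $\psi_u$ is $\pi/u(x)-1$ clipped to $[-\sigma,\sigma]$. If $u(x)=0$ the stake is $\sigma$, except that any value in $[0,\sigma]$ is allowed when also $\pi=0$.

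The gate $\pi_s(x)$ is a price at which $\sum_uW(u)\psi_u=0$, computed from the wealths just before time $s$. An arrival at $x$ in the first, second or third stream multiplies $W(u)$ by, respectively,

$$1+c\,\pi\psi_u,\qquad1-c\,\frac{n_A}{n_B}(1-\pi)\psi_u,\qquad1+\frac{\omega}{\sigma^2}\psi_uZ_s(x,y). \tag{5}$$

Choosing a forecast that neutralizes a pool of bets is the idea of defensive forecasting (Vovk et al., 2005). Here one stake is used for both source identities and task labels.

**Lemma 2.** *Such a price always exists. Let $\Lambda=\max\{1,\log(1+\sigma)\}$. With probability at least $1-\delta$,*

$$\int_0^1\sum_x\mu(x)\big(\pi_s(x)-q(x)\big)\bar Z_s(x)\,ds\le10^3\,\frac{\kappa+\Lambda\log(1/\delta)}{n_A\log(1+\sigma)}. \tag{6}$$

### 2.5 Algorithm

Figure 1 gives the algorithm for Theorem 1. For each mixture it sorts the sources by weight and merges them along a binary tree. A node involves only the logits of its own sources. Appendix A.2 specifies the rates used at each node.

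```
TREEGATE
1  hold out T = ⌊m/2⌋ labeled examples per source
2  arrange the remaining data as Poisson streams on [0,1]
3  for t ← 1 to T do
4      λ ← the weights λ_t of Section 2.3
5      round each λ_k down to a multiple of 1/(pm) and drop the zeros
6      sort the sources by decreasing weight and build the dyadic tree
7      replay the streams, running update (5) at all nodes at once:
           leaf k predicts h_k
           a node with children A, B predicts (1 − π) f^A + π f^B
8      f_t ← time average of the prediction of the root
9  return (f_1 + … + f_T)/T
```

Figure 1: The algorithm for softmax families.

## 3 Examples

The gate term in Theorem 1 is forced by a *hub* source that overlaps all the others.

Let $P=p-1$ and $N=\lfloor e^d\rfloor\ge e^d/2$. Fix $a,b,\rho\in(0,\frac12]$ and $w\in(0,1]$. Let $U$ be the product Bernoulli$(\rho)$ law on $\{0,1\}^N$, and put $\phi_\theta(z)=z_\theta/\rho-1$ for $\theta\in[N]$. The input space consists of a point $\star$ and one region $\{k\}\times\{0,1\}^N$ for each $k=2,\dots,p$. For unknown $\theta_2,\dots,\theta_p\in[N]$, set

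$$\mathcal D_1(k,z)=\frac wP\big(1+a\phi_{\theta_k}(z)\big)U(z),\qquad\mathcal D_k(k,z)=wU(z),\qquad\eta(k,z)=b(z_{\theta_k}-\rho'), \tag{7}$$

where $\rho'=\rho+a(1-\rho)/2$. Every source puts its remaining mass $1-w$ on $\star$, where $\eta=0$. The experts are $h_1=1$ and $h_k=-1$ for $k\ge2$.

These sources are admissible for a softmax family of size $d$. Take $g_1=0$. For $k\ge2$, let $\exp g_k$ equal $P/(1+a\phi_{\theta_k})$ on region $k$, zero on the other regions, and one at $\star$.

With $w=1$ and $\rho=\frac12$, the learner sees $\theta_k$ through about $n/p$ hub points and about $m$ labels. Signals of sizes $a\asymp\sqrt{pd/n}$ and $b\asymp\sqrt{d/m}$ then go undetected, at a cost of order $ab$. When $n$ is well below $pm$, a smaller $\rho$ hides more from the labels, while each hub point reveals only about $\log(1/\rho)$ nats. This produces the logarithm in (2).

Table 1: Order of the gate term for a softmax family, in the range of Theorem 1 and with $m\ge pd$.

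| | $n=m$ | $n=pm$ | $n\ge pm$ |
|---|---|---|---|
| Uniform convergence on the labeled sample | $\sqrt{pd/m}$ | $\sqrt{pd/m}$ | $\sqrt{pd/m}$ |
| Theorem 2 with $\kappa=pd$ | $pd/m$ | $\sqrt p\,d/m$ | $pd/\sqrt{mn}$ |
| Theorem 1 (optimal) | $pd/(m\log p)$ | $d/m$ | $\sqrt p\,d/\sqrt{mn}$ |

By Proposition 1(a), the uniform mixture costs only $O(d/m)$. At $n=m$, the gate term of the worst source exceeds this by a factor of order $p/\log p$.

## 4 Conclusions

For given experts, a shared label distribution and a finite well-specified gate family, the square-root gate term of uniform convergence can be squared. Softmax structure and unlabeled data reduce it further, by the amounts in Theorems 1 and 2, and no learner can improve on these orders. Misspecified gates, efficient algorithms, and softmax families outside the range of Theorem 1 are not covered.

## References

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

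N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

C. Cortes, M. Mohri, A. T. Suresh, and N. Zhang. A discriminative technique for multiple-source adaptation. In *ICML*, 2021a.

C. Cortes, M. Mohri, D. Storcheus, and A. T. Suresh. Boosting with multiple sources. In *NeurIPS*, 2021b.

C. Cortes, M. Mohri, and Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.

C. Dann, Y. Mansour, T. V. Marinov, and M. Mohri. Principled model routing for unknown mixtures of source domains. In *NeurIPS*, 2025.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

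J. Hoffman, M. Mohri, and N. Zhang. Algorithms and theory for multiple-source adaptation. In *NeurIPS*, 2018.

Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. In *NIPS*, 2008.

D. Tiapkin, D. Belomestny, D. Calandriello, E. Moulines, A. Naumov, P. Perrault, M. Valko, and P. Ménard. Demonstration-regularized RL. In *ICLR*, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

S. Yak, X. Gonzalvo, C. Cortes, and M. Mohri. AdaME: Adaptive learning of multisource adaptation ensembles. In *NeurIPS Workshop on Distribution Shifts*, 2022.

## A Proof of Theorem 1

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* The gains $\widehat R_{t,k}$ lie in $[-1,1]$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives

$$\max_k\sum_t\widehat R_{t,k}\le\sum_t\langle\lambda_t,\widehat R_t\rangle+\sqrt{2T\log p}.$$

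Given $f_t$ and the past, $\widehat R_{t,k}$ has mean $R_k(f_t)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\max_k\sum_t(R_k(f_t)-\widehat R_{t,k})\le\sqrt{2T\log p}$. Add the two bounds and use that each $R_k$ is affine. ∎

*Proof of Lemma 2.* Give stake $\sigma$ to all candidates with $u(x)=0$. Then $\sum_uW(u)\psi_u$ is continuous in $\pi$ and nonnegative at $\pi=1$. If it is nonpositive at $\pi=0$, it has a root. Otherwise take $\pi=0$ and lower the stakes of the candidates with $u(x)=0$ until the sum vanishes. This is possible because all other stakes are then negative.

We have $-1\le\psi_u\le\sigma$, $|\psi_u|\le\sigma$, $\sigma n_A/n_B\le1$ and $\omega\le10^{-3}\sigma$. So every factor in (5) is at least $\frac12$. The choice of price conserves total wealth, and hence $W(q)\le e^\kappa$ at all times.

Let $F(z)=\Lambda\big(1-(1+z)^{-1/\Lambda}\big)$. This function is concave with $F(0)=0$, and

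$$F(z)\ge\frac z{1+z}\ge z-2z^2\quad(z\ge-\tfrac12),\qquad F(z)\ge0.63\log(1+z)\quad(0\le z\le\sigma). \tag{8}$$

The first bound follows from Bernoulli's inequality. The second follows from $1-e^{-v}\ge0.63v$ on $[0,1]$.

Write $\psi=\psi_q$ and define, at each time and point,

$$\Phi=(1-q)F(c\pi\psi)+\frac{n_B}{n_A}\,qF\Big(-c\frac{n_A}{n_B}(1-\pi)\psi\Big)+\sigma^2q\,\mathbb E_y F\Big(\frac{\omega\psi Z}{\sigma^2}\Big).$$

The process

$$W_s(q)^{-1/\Lambda}\exp\Big(\frac{n_A}\Lambda\int_0^s\sum_x\mu(x)\Phi_{s'}(x)\,ds'\Big)$$

is the stochastic exponential of a compensated Poisson integral with bounded predictable integrand. It is thus a nonnegative supermartingale started at $1$. By Markov's inequality, with probability at least $1-\delta$,

$$n_A\int_0^1\sum_x\mu(x)\Phi_s(x)\,ds\le\kappa+\Lambda\log(1/\delta).$$

It remains to prove $\Phi\ge\omega\varepsilon\bar Z$ pointwise, where $\varepsilon=\pi-q$.

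By the definition of the stake, $\varepsilon\psi\ge0$ and $q|\psi|\le|\varepsilon|$. Also $q\psi=\varepsilon$ unless $|\psi|=\sigma$. Applying (8) to the last two terms of $\Phi$, with $|Z|\le1$, gives $\Phi\ge\omega\varepsilon\bar Z+S-S'$, where

$$S=(1-q)F(c\pi\psi)-cq(1-\pi)\psi-2c^2\frac{n_A}{n_B}q\psi^2,\qquad S'=\omega|\varepsilon|\,\mathbb 1_{|\psi|=\sigma}+\frac{2\omega^2}{\sigma^2}q\psi^2 .$$

*Case $\psi\le9$.* Here $q\psi^2\le\varepsilon\psi$ and $\pi\psi^2\le(q+|\varepsilon|)\psi^2\le10\varepsilon\psi$. Since $(1-q)\pi-q(1-\pi)=\varepsilon$, (8) yields

$$S\ge(c-22c^2)\varepsilon\psi\ge\frac{\varepsilon\psi}{100}\ge\Big(\frac\omega\sigma+\frac{2\omega^2}{\sigma^2}\Big)\varepsilon\psi\ge S'.$$

*Case $\psi>9$.* Here $\sigma\ge\psi>9$ and $n_A/n_B=\sigma^{-2}$. From $q(1+\psi)\le\pi$ we get $q\le0.1$ and $q\psi\le\pi$. Concavity gives $F(c\pi\psi)\ge c\pi F(\psi)$. As $\log(1+\psi)\ge2.3$,

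$$S\ge c\pi\big[0.567\log(1+\psi)-1-2c/9\big]\ge0.002\,\pi\log(1+\psi).$$

Using $q\psi^2\le\pi\sigma$ and $\log^2(1+\sigma)\le\sigma$, we get $S'\le10^{-3}\pi\log(1+\psi)+2\cdot10^{-6}\pi\le S$. ∎

### A.2 The upper bound

The hypothesis implies $m\ge d\ge6.9\log(pm)$. This gives successively $m\ge5$, $m\ge16$ and $d\ge20$. Since $|R_k|\le1$, the bound $1$ in (2) is trivial.

**Streams.** For each source, release the labeled points that were not held out at Poisson rate $m/8$, and the unlabeled points at rate $n/8$. By the Poisson Chernoff bound, some supply runs out with probability at most $2pe^{-m/4}\le2/m$. In that event the algorithm returns $h_1$. At a cost of $O(1/m)$, we may therefore analyze unlimited supplies. Give every arrival an independent uniform mark, to be used for thinning.

**Nodes.** Rounding $\lambda$ changes $R_\lambda(f)$ by at most $1/m$ for every $f$. From now on $\lambda$ is rounded and sorted, so the source of rank $j$ has weight at most $1/j$.

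For $\tau=1,2,4,\dots,2^{\lceil\log_2p\rceil}$, node $(\tau,i)$ holds the sources of ranks $(i-1)\tau+1,\dots,i\tau$ that exist. For $\tau\ge2$ its children are $A=(\tau/2,2i-1)$ and $B=(\tau/2,2i)$. If $B$ is empty, the node copies $A$. Otherwise it runs Lemma 2 with

$$\mu_A=\sum_{k\in A}\lambda_k\mathcal D_k,\qquad\mu_B=\sum_{k\in B}\lambda_k\mathcal D_k,\qquad n_A=\frac{j_An}8,\qquad m_B=\frac{j_Bm}8,$$

where $j_A=\max\{1,(i-1)\tau\}$ and $j_B=\max\{\tau/2,(i-1)\tau\}$.

Weights are at most $1/j_A$ in $A$ and at most $1/j_B$ in $B$, and $n_B\le j_Bn/8$. So the three streams can be obtained by thinning. The predictors of the children are predictable for the common filtration of all marked streams. On the support of $\mu$,

$$q=\frac{\sum_{k\in B}\lambda_k\exp g_k}{\sum_{k\in A\cup B}\lambda_k\exp g_k}$$

for the true logits. Setting $0/0=0$, the node has at most $e^{\tau d}$ candidates.

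**Decomposition.** For a node $I$, let $r_s(I)=\sum_{k\in I}\lambda_kR_k(f_s^I)$, which vanishes at the leaves. Because the sources share $\eta$,

$$r_s(I)-r_s(A)-r_s(B)=\sum_x\big[\mu_A\pi_s-\mu_B(1-\pi_s)\big]\bar Z_s=\sum_x\mu\,(\pi_s-q)\bar Z_s .$$

Let $f^\lambda$ be the time average of the root predictor. Then $R_\lambda(f^\lambda)$ is the sum over the nodes of the left side of (6).

**Uniformity in $\lambda$.** The process at a node is specified by $(\tau,i)$ and the ordered list of its own sources and weights. For a given $\tau$ there are at most $p(p^2m+1)^\tau\le(pm)^{3\tau}$ specifications. Apply Lemma 2 to each with $\delta=(pm)^{-4\tau}$. With probability at least $1-1/m$, all these bounds hold together.

Every node has $\sigma^2\le p$, so $\Lambda\le2\log p$. The numerator in (6) is therefore at most $\tau d+8\tau\log p\,\log(pm)\le2\tau d$.

**Summation.** Let $\sigma_*=\sqrt{pm/n}$ and $\Gamma=pd/(n\log(1+\sigma_*))$.

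A node with $i=1$ has $\sigma=\sqrt{\tau/(2p)}\,\sigma_*$ with $\tau\le2p$. By concavity, $\log(1+\sigma)\ge\sqrt{\tau/(2p)}\log(1+\sigma_*)$. The node contributes $O(\sqrt{\tau/p}\;\Gamma)$, and these contributions sum geometrically to $O(\Gamma)$.

A node with $i\ge2$ has $\sigma=\sqrt{m/n}\le1$ and contributes $O\big(d/((i-1)\sqrt{mn})\big)$. The total over these nodes is

$$\lesssim\frac{d\log^2(2p)}{\sqrt{mn}}\lesssim\frac{\sqrt p\,d}{\sqrt{mn}}=\frac{pd}{n\sigma_*}\le\Gamma .$$

Hence $\mathbb E\sup_{\lambda\in\Delta}R_\lambda(f^\lambda)\lesssim\Gamma+1/m$. The predictors $f^\lambda$ do not depend on the held-out examples, so Lemma 1 with $T=\lfloor m/2\rfloor$ finishes the proof. ∎

### A.3 The lower bound

We bound the two terms of (2) separately.

**The first term.** Let $r=\lfloor p/2\rfloor$ and $b^2=\min\{1/16,\log(2r)/(20m)\}$. Draw independent uniform signs $\theta_1,\dots,\theta_r$. Sources $2i-1$ and $2i$ have experts $+1$ and $-1$. Each source $k$ of this pair puts mass $\frac12$ on a shared point $x_i$, where $\eta=\theta_ib$. It puts mass $\frac12$ on a private point, where $\eta h_k=\frac12-\theta_ibh_k$. If $p$ is odd, the last source has expert $+1$ and sits on a private point with $\eta=\frac14$.

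The posterior is known, and every expert has loss $3/8$. Each expert is optimal at its private point. So in pair $i$, the source whose expert equals $\theta_i$ has $R_k(f)\ge0$, and it has $R_k(f)\ge b/4$ if $\theta_if(x_i)\le0$.

All label means lie in $[-\frac34,\frac34]$. Bounding relative entropy by $\chi^2$, the two possible laws of a pair's data satisfy

$$\mathrm{KL}\le2m\,\frac{(2b)^2}{1-9/16}\le\log(2r).$$

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Each sign thus has Bayes error at least $1/(8r)$. The pairs are independent, so all signs are recovered with probability at most $(1-\frac1{8r})^r\le e^{-1/8}$. For both $V_{\rm soft}$ and $V_{\rm all}$, and for all $m,n$, this gives

$$V\gtrsim\min\{1,\sqrt{\log p/m}\}. \tag{9}$$

**The second term.** We use the orthogonality argument familiar from statistical query lower bounds (Blum et al., 1994). Inner products are taken in $L_2(U)$.

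**Lemma 3.** *Let $\phi_1,\dots,\phi_N$ be orthogonal with $\|\phi_\theta\|^2\le v$. Let $\theta$ be uniform on $[N]$ and let the data have law $\mathbb P_\theta$. Suppose some law $\mathbb P_0$ satisfies $\mathbb E_0(d\mathbb P_\theta/d\mathbb P_0)^2\le K$ for all $\theta$. Then every data-dependent $f$ with $|f|\le1$ has $\mathbb E|\langle f,\phi_\theta\rangle|\le\sqrt{Kv/N}$.*

*Proof.* By Cauchy–Schwarz, the square of the left side is at most $\frac KN\mathbb E_0\sum_\theta\langle f,\phi_\theta\rangle^2$. Bessel's inequality bounds the sum by $v$. ∎

Take the hub example (7) with independent uniform $\theta_k$. Its functions $\phi_\theta$ are centered and orthogonal, with $\|\phi_\theta\|^2\le1/\rho$ and $\mathbb E_U|\phi_\theta|\le2$. Every expert has $\mathbb E_{\mathcal D_k}[yh_k]=wab(1-\rho)/2$.

Let $\lambda_1=\frac12$ and $\lambda_k=\frac1{2P}$ for $k\ge2$. On region $k$, the mixture $\mathcal D_\lambda$ has density $\frac wP(1+a\phi_{\theta_k}/2)$ with respect to $U$. Moreover,

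$$(1+a\phi_\theta/2)(z_\theta-\rho')=(1-a/2)\rho'\phi_\theta,$$

because both sides are centered functions of $z_\theta$ that agree at $z_\theta=0$. With $\xi_k=|\langle f(k,\cdot),\phi_{\theta_k}\rangle|\le2$, it follows that

$$R(f)\ge R_\lambda(f)\ge\frac{wb}2\Big(\frac a4-\frac1P\sum_{k\ge2}\xi_k\Big). \tag{10}$$

Fix $k$. Condition on the other parameters, on the region in which each observation falls, and on all observations outside region $k$. These are jointly independent of $\theta_k$. For $\mathbb P_0$, let the points in region $k$ have law $U$ and let their labels have constant mean $-b\rho'$.

Given $z$, the likelihood ratio of a label has second moment $1+b^2z_\theta/(1-b^2\rho'^2)\le1+2b^2z_\theta$. The second moments of single observations are therefore at most:

- $1$ for an unlabeled point of source $k$;
- $1+2b^2\rho$ for a labeled point of source $k$;
- $1+a^2/\rho$ for an unlabeled hub point;
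- $1+a^2/\rho+2b^2\rho(1+a/\rho)^2\le1+2a^2/\rho+4b^2\rho$ for a labeled hub point.

Let $J$ count the hub points in region $k$, and $J'$ the labeled points there. Then $J\sim\mathrm{Bin}(n+m,w/P)$, $J'\le2m$ and $\mathbb EJ'\le2mw$. Lemma 3 applies conditionally, with $v=1/\rho$ and

$$K=(1+2a^2/\rho)^J\exp(4b^2\rho J').$$

*First choice of parameters.* Take

$$\rho=\tfrac12,\qquad w=1,\qquad a=\tfrac15\min\{1,\sqrt{Pd/n}\},\qquad b=\tfrac15\min\{1,\sqrt{d/m}\}.$$

Then $\mathbb EK\le\exp(8na^2/P+4mb^2)\le e^{d/2}$, so $\mathbb E\xi_k\le2e^{-d/4}$. By (10) and $\sqrt d\,e^{-d/4}\le1$,

$$\mathbb ER\ge\frac{ab}8-\frac1{5\sqrt m}.$$

Together with (9), this gives

$$V\gtrsim ab. \tag{11}$$

This step uses only $d\ge1$ and $m\le n$. If $n\ge Pm/2$ and $d\le m$, then $Pd/n\le2$ and $\sigma_*\le2$. In that case $ab\gtrsim\sqrt p\,d/\sqrt{mn}\gtrsim\Gamma$.

*Second choice of parameters.* If $n<Pm/2$, take

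$$a=b=\tfrac12,\qquad\rho=\frac n{Pm}\in\Big[\frac1P,\frac12\Big),\qquad w=\min\Big\{1,\frac{10^{-3}Pd}{n\log(1/\rho)}\Big\}.$$

Now $\log K\le J\log(1/\rho)+\rho J'$, so

$$\mathbb E\log K\le\frac{2nw}P\big(\log(1/\rho)+1\big)\le\frac d{200}.$$

By Markov's inequality, $K\le e^{d/4}$ with probability at least $0.98$. Since $P\le e^{d/4}$ and $d\ge20$,

$$\mathbb E\xi_k\le0.04+\sqrt{2Pe^{-3d/4}}\le0.04+\sqrt2\,e^{-5}\le\tfrac1{16}.$$

By (10), $\mathbb ER\ge w/64$. Finally, $\log(1/\rho)\le2\log(1+\sigma_*)$, so $w\gtrsim\min\{1,\Gamma\}$. With (9), this proves Theorem 1. ∎

## B Proof of Theorem 2

**Lower bound.** Use (9), and (11) with $P=1$ and $d=\kappa$. The hub family then has $N\le e^\kappa$ gates. Place the other $p-2$ sources on one new point, with expert $+1$ and $\eta=ab/4$. They carry no information about the unknown parameter.

**Upper bound.** Apply Lemma 1 with $T=m$. For a gate $g$, let $g_\lambda(k,x)\propto\lambda_kg(k,x)$. Then $\mathsf Q_\lambda$ is the posterior under the prior $\lambda$. Since the sources share $\eta$, we have $R_\lambda(f_{\mathsf Q_\lambda})=0$.

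*Teacher.* Let $r=\lfloor n/m\rfloor\ge n/(2m)$. In round $t$, repeat the following $r$ times. Draw $k\sim\lambda_t$, take an unused unlabeled point $x$ of source $k$, and update a Bayesian posterior on $\mathcal G$ with likelihood $g_{\lambda_t}(k,x)$. The posterior starts uniform and is carried across rounds. Let $\bar g_t$ be the average of the $r$ predictive gates formed just before the updates of round $t$.

The cumulative log loss of the Bayesian mixture exceeds that of the true gate by at most $\kappa$. So the expected relative entropies from $\mathsf Q_{\lambda_t}$ to the predictive gates sum to at most $\kappa$ over all $rm$ steps. Define

$$u_t^g=\tfrac12(f_{g_{\lambda_t}}-f_{\bar g_t}),\qquad v_t=\mathbb E_{x\sim\mathcal D_{\lambda_t}}\,u_t^{\mathsf Q}(x)^2 .$$

The quantity $|u_t^{\mathsf Q}(x)|$ is at most the total variation distance between the two gates at $x$. Convexity and Pinsker's inequality give

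$$\sum_t\mathbb Ev_t\le\frac\kappa{2r}. \tag{12}$$

The choice $f_t=f_{\bar g_t}$ already gives $\frac1m\sum_t\mathbb ER_{\lambda_t}(f_t)\le\frac1m\sum_t\mathbb E\sqrt{v_t}\le\sqrt{\kappa/n}$.

*Student.* Let $\beta=\sqrt r$, and let $\tilde u_t^g$ be $u_t^g$ clipped to $[-\frac1{2\beta},\frac1{2\beta}]$. Define

$$f_t=f_{\bar g_t}+2\sum_gw_t(g)\tilde u_t^g,\qquad z_t(g)=\sum_k\lambda_{t,k}\,y_{t,k}\,\tilde u_t^g(x_{t,k}).$$

The probability vector $w_t$ starts uniform and follows the Prod update $w_{t+1}(g)\propto w_t(g)(1+\beta z_t(g))$ of Cesa-Bianchi et al. (2007). At each point, $f_t$ is a convex combination of the experts.

Bounding the total unnormalized weight with $z-z^2\le\log(1+z)\le z$, valid for $|z|\le\frac12$, gives

$$\sum_t\big(z_t(\mathsf Q)-\langle w_t,z_t\rangle\big)\le\frac\kappa\beta+\beta\sum_tz_t(\mathsf Q)^2 .$$

We also have

$$R_{\lambda_t}(f_t)=\mathbb E_{\mathcal D_{\lambda_t}}\Big[y\Big(u_t^{\mathsf Q}-\sum_gw_t(g)\tilde u_t^g\Big)\Big].$$

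Clipping changes a number $u$ by at most $\beta u^2/2$, and Jensen's inequality gives $\mathbb Ez_t(\mathsf Q)^2\le\mathbb Ev_t$. With (12),

$$\sum_t\mathbb ER_{\lambda_t}(f_t)\le\frac\kappa\beta+\frac{3\beta}2\cdot\frac\kappa{2r}=\frac{7\kappa}{4\sqrt r}.$$

Lemma 1, applied to whichever choice has the smaller bound, gives

$$V_{\rm all}\le\sqrt{\frac{8\log p}m}+\min\Big\{\sqrt{\frac\kappa n},\ \frac{2.5\,\kappa}{\sqrt{mn}}\Big\}.$$

Together with $V_{\rm all}\le1$, this proves (3). ∎

## C Proof of Proposition 1

**(a)** Fix $g\in\mathcal G$. Put

$$Z=\ell(f_g(x),y)-\ell(f_{\mathsf Q}(x),y),\qquad\beta=\frac{\gamma(1-\gamma)}2,\qquad\nu=\frac{(1-\gamma)^2}2\ge\beta^2 .$$

Multiplied by $(1-\gamma)/2$, the excess objective of $g$ over $\mathsf Q$ on one example is $X=\beta Z+\nu\log(\mathsf Q(k|x)/g(k,x))$.

Draw $k$ uniformly and $(x,y)\sim\mathcal D_k$. Then $k$ and $y$ are independent given $x$, and $\mathbb EZ=R_{\rm unif}(f_g)$. Let $v(x)\ge|Z|$ be the total variation distance between the two gates at $x$. Jensen's inequality and Le Cam's inequality $(\sum_k\sqrt{g\mathsf Q})^2\le1-v^2$ give

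$$\mathbb E\big[(g/\mathsf Q)^\nu\mid x\big]\le\Big(\sum_k\sqrt{g\mathsf Q}\Big)^{2\nu}\le e^{-\nu v^2}.$$

Hence $\mathbb Ee^{-X}\le\mathbb Ee^{-\beta Z-\beta^2Z^2}\le1-\beta R_{\rm unif}(f_g)$. By Markov's inequality and the AM–GM inequality, the objective (4) at $g$ is at most its value at $\mathsf Q$ with probability at most

$$\prod_k(\mathbb E_{\mathcal D_k}e^{-X})^m\le(\mathbb Ee^{-X})^{pm}\le e^{-pm\beta R_{\rm unif}(f_g)}.$$

A union bound over the gates that violate the claim proves (a).

**(b)** Let $N=\lfloor e^\kappa\rfloor$, let $U$ be uniform on $\{0,1\}^N$, and let $\phi_\theta=2z_\theta-1$ with $\theta$ uniform. Set

$$\mathcal D_1=(1+a\phi_\theta)U,\qquad\mathcal D_2=(1-a\phi_\theta)U,\qquad\eta=b\phi_\theta .$$

Then $R_{\rm unif}(f)=\frac b2(a-\langle f,\phi_\theta\rangle)$. The hypotheses give $m\ge7$ and $\sqrt{e^{\kappa/8}/N}\le\sqrt2\,(2m)^{-4}$.

*First kind.* Take $b=1$ and $a=\frac14\sqrt{\kappa/m}$. The data without task labels satisfy Lemma 3 with $v=1$ and $K=(1+a^2)^{2m}\le e^{\kappa/8}$.

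A nondecreasing function of the score with values in $[-1,1]$ is a convex combination of functions $2\mathbb 1_E-1$. Here $E$ ranges over the upper level sets of the score, including the empty and the full set. Group these sets by the value of $\lfloor8U(E)/a\rfloor$, and choose one representative from each of the at most $9/a$ groups. The sets are nested, so each differs from its representative by $U$-measure at most $a/8$. Applying Lemma 3 to each representative,

$$\mathbb E\sup_f\langle f,\phi_\theta\rangle\le\frac a4+\frac{18}a\sqrt2\,(2m)^{-4}\le\frac a2,$$

where the supremum is over all such functions of the score. Thus $\mathbb ER_{\rm unif}\ge a/4$.

*Second kind.* Take $a=1$ and $b=\frac14\sqrt{\kappa/m}$. The shuffled data are distributed as $2m$ independent draws from the uniform mixture, conditioned on each source being used $m$ times. That event has probability at least $1/(2m+1)$.

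Relative to uniform points with fair labels, Lemma 3 therefore applies with $K=(2m+1)^2(1+b^2)^{2m}$. It gives

$$\mathbb E|\langle f,\phi_\theta\rangle|\le(2m+1)\sqrt2\,(2m)^{-4}\le\tfrac12 .$$

Thus $\mathbb ER_{\rm unif}\ge b/4$. ∎
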